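\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\Ly}{\mathcal L}
\newcommand{\Tr}{\mathcal T}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Co}{\mathcal C_h}
\newcommand{\Be}{\mathcal B_h}
\newcommand{\Ha}{\mathcal H^1}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Trees in the finite element DMK model]{Trees and branched transport in the finite element Dynamic Monge--Kantorovich model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the extended Dynamic Monge--Kantorovich model of Facca, Cardin and Putti, a conductivity grows as a power $\beta$ of the flux it carries. For $\beta>1$, finite element simulations produce thin, loop-free channels that look like optimal branched transport networks. We give a rigorous account of this behavior in the plane, under angle conditions on the mesh. For every $\beta>1$, finitely many sources and sinks, and almost every initial conductivity, the semi-discrete dynamics converges to a flux that is carried by a forest, up to a relative $L^1$ error $O(R^{-\kappa})$ after averaging over $R$ mesh widths. For $1<\beta<2$, minimizers of the Lyapunov functional converge along subsequences to solutions of the Branched Transport Problem with exponent $2-\beta$, posed in a metric generated by the meshes. This metric is Euclidean for pinwheel meshes and can be anisotropic for structured ones. The dynamics itself does not select optimal networks: every polygonal forest is approached from an open set of initial data.
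\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the super-linear regime of the Dynamic Monge--Kantorovich (DMK) model of Facca, Cardin and Putti~\cite{FCP}. Given a forcing term $f=f^+-f^-$ of zero mean on a domain $\Omega$, a conductivity $\mu$ and a potential $u$ evolve by
\begin{equation}\label{eq:pde}
-\nabla\cdot(\mu\nabla u)=f,\qquad \mu'=(\mu|\nabla u|)^\beta-\mu,\qquad \mu(0)=\mu_0>0,
\end{equation}
with no flux through the boundary. Smooth solutions decrease the functional
\begin{equation}\label{eq:lyap}
\Ly(\mu)=\frac12\int_\Omega\mu|\nabla u|^2\,dx+\frac12\int_\Omega\frac{\mu^r}{r}\,dx,\qquad r=\frac{2-\beta}{\beta},
\end{equation}
where $\mu^r/r$ means $\ln\mu$ if $\beta=2$.

For $\beta>1$, the planar finite element computations of~\cite{FCP} settle on equilibria whose flux $\sigma=-\mu\nabla u$ runs in channels about one triangle wide. These channels branch but do not close into loops. This led the authors to conjecture a link with the Branched Transport Problem (BTP) of Gilbert and Xia~\cite{Gilbert,Xia}, which for $0<q<1$ reads
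\begin{equation}\label{eq:btp}
\min\Big\{\int_S m^q\,d\Ha\ :\ \sigma=m\tau\,\Ha|_S,\ \ \nabla\cdot\sigma=f\Big\}.
\end{equation}
Here $S\subset\overline\Omega$ is countably rectifiable with unit tangent $\tau$, and $m>0$ is integrable. The formation of trees was left unproved, and the relation between $\beta$ and $q$ and the correct rescaling of $\Ly$ were left open. We address these questions for the finite element model in two dimensions, with mesh size $h$.

For every $\beta>1$ we prove that trees emerge. Let $f$ be a finite sum of Dirac masses. Almost every trajectory converges to a stable equilibrium (Proposition~\ref{prop:conv}). At every stable equilibrium most of the flux passes through triangles that individually carry a fixed fraction of the total mass. Moreover, there is a forest $\Gamma$, carrying a flow $\sigma_\Gamma$ with divergence $f$, such that
\[
\|\rho_{Rh}*(\sigma-\sigma_\Gamma)\|_{L^1}\le CR^{-\kappa}\|\sigma\|_{L^1}
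\]
from the mesh scale up to the macroscopic one (Theorem~\ref{thm:tree}). Here $\rho_\eps$ is the Gaussian kernel of width $\eps$, and $C,\kappa$ do not depend on $h$. No minimality and no energy bound are assumed.

For $1<\beta<2$ we identify the BTP. Its exponent is $q=2-\beta$, and the rescaled functional is $qh^{1-\beta}\Ly$. Minima and minimizers converge to those of~\eqref{eq:btp}, with length measured in a metric that depends on the meshes (Theorem~\ref{thm:btp}). Uniform refinement need not remove this dependence. Pinwheel refinement does, and it gives exactly the Euclidean BTP (Proposition~\ref{prop:pin}).

When every edge of a graph has its own conductivity, the absence of loops is well understood~\cite{Banavar,Burger}: the cost $\sum_e|J_e|^q$ of a flow $J$ is concave along any cycle in its support. This argument fails for finite elements. The conductivity of a triangle is shared by all directions, so the cost is concave in the size of the local flux but convex in its shape. The finite element problem is discussed again in~\cite{FNH}, where the connection with the BTP is reported as still missing. Convergence results are available in convex cases~\cite{HKM,PFP}, and phase-field approximations of the BTP, which add a gradient penalty, go back to~\cite{OS}. Anisotropic BTPs are studied in~\cite{BM}. Our treatment of pinwheel meshes follows the idea of Radin and Sadun~\cite{RS}, which was used in~\cite{PVG} to remove mesh bias in fracture computations.

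The main new step is to extract global structure from the second variation of $\Ly$. Testing it with oscillating functions of the stream function shows that channels are thin. Testing it with conditioned random streamlines then excludes loops, one dyadic scale at a time.

\section{The finite element dynamics and its Lyapunov functional}

\subsection{The discrete setting}

Let $\Omega\subset\mathbb R^2$ be a convex polygon and $\Tr_h$ a conforming triangulation. We fix $\vartheta>0$ and assume throughout that all sides have length in $[\vartheta h,h]$ and that every angle is either right or in $[\vartheta,\pi/2-\vartheta]$. The conductivity takes a value $\mu_T$ on each $T\in\Tr_h$. The potential lies in the space $\mathcal V_h$ of continuous functions that are piecewise linear either on $\Tr_h$ (the \emph{one-level pair}) or on its uniform refinement $\Tr_{h/2}$ (the \emph{two-level pair}, used in~\cite{FCP}). For probability measures $f^+\ne f^-$ on $\overline\Omega$, the semi-discrete model is
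\begin{equation}\label{eq:fem}
\int_\Omega\mu\nabla u\cdot\nabla\varphi\,dx=\int\varphi\,df\quad\forall\varphi\in\mathcal V_h,
\qquad \mu_T'=(\mu_Tg_T)^\beta-\mu_T,
\end{equation}
where $g_T^2=|T|^{-1}\int_T|\nabla u|^2$.

For the two-level pair $|\nabla u|$ must be averaged over $T$, and we take the quadratic mean because it preserves the Lyapunov structure. Indeed, let $\Ly$ be given by~\eqref{eq:lyap} with the discrete potential, and put $z_T=\mu_T^{1-1/\beta}g_T$. Then $\partial_{\mu_T}\Ly=\frac12|T|\mu_T^{r-1}(1-z_T^2)$ and $\mu_T'=\mu_T(z_T^\beta-1)$. Hence
\begin{equation}\label{eq:grad}
\mu'=-D(\mu)\nabla\Ly(\mu),
\end{equation}
with $D$ diagonal, positive and continuous.

We read~\eqref{eq:fem} as an electrical network on the nodes of $\mathcal V_h$. The \emph{edges of $T$} are the three or nine sides of the potential mesh contained in $T$. A side shared by two triangles of $\Tr_h$ counts as two parallel edges. Orient each edge from $e^-$ to $e^+$ and put $d_ev=v(e^-)-v(e^+)$. The cotangent formula gives
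\[
\int_T|\nabla v|^2=\sum_{e\in T}c_e(d_ev)^2,
\]
where $c_e=0$ if $e$ faces a right angle and $c_e\asymp1$ otherwise. The edges of $T$ with $c_e>0$ connect all its nodes.

A \emph{flow} is a family of numbers $Y=(Y_e)$ vanishing where $c_e=0$. Its divergence is outflow minus inflow, and a \emph{circulation} is a flow with zero divergence. We identify $Y$ with the corresponding vector measure on the edges, and set
\[
|Y|_T^2=\sum_{e\in T}Y_e^2/c_e,\qquad \|Y\|_1=\sum_e|Y_e|,
\]
with $0/0=0$. The elliptic equation says that $J_e=\mu_Tc_ed_eu$ has divergence $f_h$, the vector of nodal loads. Since $J$ descends a potential, $|J_e|\le1$. The flux $\sigma=-\mu\nabla u$ satisfies
\begin{equation}\label{eq:same}
\theta_T:=|J|_T=\|\sigma\|_{L^2(T)}\asymp\frac1h\int_T|\sigma|,\qquad \int_T\sigma=\sum_{e\in T}J_e\,(e^+-e^-),
\end{equation}
the last identity following by pairing with linear functions. Thus $\theta_T$ measures the mass that flows through $T$.

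We use two classical facts about networks~\cite[Ch.~2]{LP}. The first is Thomson's principle,
\begin{equation}\label{eq:thomson}
\int_\Omega\mu|\nabla u|^2=\min\Big\{\sum_T|Y|_T^2/\mu_T:\ \Div Y=f_h\Big\},
\end{equation}
which also defines the left side when some $\mu_T$ vanish. The second concerns the drop $R_{ee'}$ across $e$ caused by a unit current between the ends of $e'$. It is symmetric in $e,e'$, and the maximum principle gives $|R_{ee'}|\le1/(\mu_Sc_{e'})$ for $e'\in S$. If $\Div Y=f_h$, then
\begin{equation}\label{eq:transfer}
d_eu=\sum_{e'}R_{ee'}Y_{e'},\qquad \partial_{\mu_S}d_eu=-\sum_{e'\in S}R_{ee'}c_{e'}d_{e'}u .
\end{equation}

Finally, let $m_*$ be the smallest nonzero value of $|f_h(A)|$ over sets $A$ of nodes. A set with $|f_h(A)|<m_*$ is \emph{balanced}, meaning that $f_h(A)=0$.

\subsection{Convergence to stable equilibria}

Let $\mu\ge0$ make~\eqref{eq:thomson} finite, and let $\Ac=\{T:\mu_T>0\}$ be its set of \emph{active} triangles. Write $\Ly_\Ac$ for $\Ly$ as a function of the active conductivities, with the other triangles removed. We call $\mu$ an \emph{equilibrium} if $\nabla\Ly_\Ac(\mu)=0$, that is, if $z_T=1$ on $\Ac$. We call it \emph{stable} if, in addition, the Hessian of $\Ly_\Ac$ is positive semidefinite.

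\begin{Prop}\label{prop:conv}
Let $\beta>1$. Every solution of~\eqref{eq:fem} with $\mu_0>0$ is global and converges, together with its flux, to an equilibrium. For Lebesgue almost every $\mu_0$ this equilibrium is stable.
\end{Prop}

\begin{proof}
In this proof constants may depend on the mesh. Since $|J_e|\le1$, we have $-\mu_T\le\mu_T'\le C-\mu_T$, so solutions are global, positive and bounded.

\emph{Step 1: a gradient bound.} For $t\ge1$ the flow $\bar J=\int_{t-1}^tJ$ has divergence $f_h$, and Jensen's inequality gives $\mu_T(t)\ge c|\bar J|_T^\beta$. Let $N$ be the number of edges, and keep only those with $|\bar J_e|\ge m_*/N$. The components of the resulting graph are balanced. Hence these edges, on which $\mu(t)\ge c$, carry a flow $Y$ with $\Div Y=f_h$ and $|Y_e|\le1$. By~\eqref{eq:transfer},
\begin{equation}\label{eq:G}
g_T(t)\le G\qquad\text{for all $T$ and all $t\ge1$},
\end{equation}
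with $G$ independent of $\mu_0$.

\emph{Step 2: convergence.} If $\mu_T^{\beta-1}G^\beta\le1/2$ at some time $t\ge1$, then $\mu_T'\le-\mu_T/2$ from then on. Let $\Ac$ be the set of triangles for which this never happens. Then $x=(\mu_T)_{T\in\Ac}$ stays in a compact subset of the open orthant, and the other conductivities and fluxes are $O(s)$, where $s=e^{-t/2}$. For large $t$ the flow $Y$ lives on $\Ac$, so $\Ly_\Ac$ is finite and real analytic. By~\eqref{eq:transfer}, for $x$ in a compact set all the $g_T$ are bounded, whatever the other conductivities are, and
\begin{equation}\label{eq:sens}
|\partial_{\mu_S}g_T^\beta|\le C/\max(\mu_S,\mu_T).
\end{equation}
As the conductivities outside $\Ac$ tend to zero, $R_{ee'}$ and $d_eu$ on $\Ac$ tend to their values in the network $\Ac$, by~\eqref{eq:thomson} and polarization. Therefore $x'=-D(x)\nabla\Ly_\Ac(x)+O(s)$. For large $K$, the analytic function $H(x,s)=\Ly_\Ac(x)+Ks^2$ satisfies
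\[
\frac{dH}{dt}\le-c\big(|\nabla\Ly_\Ac|^2+s^2\big)\le-c'|\nabla H|\,|(x',s')|<0.
\]
A bounded curve with this property converges, by the \L ojasiewicz inequality~\cite[Theorem~2.2]{AMA}. Its limit is a critical point of $\Ly_\Ac$.

\emph{Step 3: unstable equilibria are avoided.} We adapt the usual stable manifold argument. Let $(x^*,0)$ be an equilibrium with active set $\Ac$ that is not stable. For $T\notin\Ac$ use the coordinate $\eta_T=\sqrt{\mu_T}$, so that
\[
2\eta_T'=-\eta_T+\eta_T^{2\beta-1}g_T^\beta .
\]
By~\eqref{eq:sens}, all first derivatives of the last term are $O(\eta_T^{2\beta-2})$, and $\partial_\eta x'=O(|\eta|)$. So the Jacobian of the system tends, as $(x,\eta)\to(x^*,0)$, to the block diagonal matrix with blocks $-D\nabla^2\Ly_\Ac(x^*)$ and $-\frac12I$. This matrix is symmetric for a suitable scalar product and has a positive eigenvalue. Split vectors as $\xi_++\xi_-$ along its positive and nonpositive eigenspaces.

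Let $U$ be a small ball around $(x^*,0)$, intersected with $\{\eta>0\}$. If $\xi$ is the difference of two solutions that stay in $U$ forever, then $Q=|\xi_+|^2-|\xi_-|^2$ satisfies $Q'\ge cQ$ whenever $Q>0$. Since $Q$ is bounded, $Q\le0$. The points whose orbit stays in $U$ thus lie on a Lipschitz graph of positive codimension, which is a null set. Countably many such balls cover all unstable equilibria, and the time-$k$ maps are $C^1$ diffeomorphisms onto their images. The claim follows.
\end{proof}

\section{Branching structure of the stable equilibria}\label{sec:tree}

In this section $f=\sum_{i=1}^nf_i\delta_{x_i}$, where the \emph{terminals} $x_i$ are distinct nodes, $f_i\neq0$, and $\sum f_i^+=\sum f_i^-=1$. For the two-level pair we also assume that there are no right angles. The positive constants $c,C$ and the positive exponent $a$ may change from line to line. They depend only on $\beta$, $\vartheta$ and the masses $f_i$.

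\begin{Theo}\label{thm:tree}
Let $\beta>1$. There are $C,\kappa>0$, depending only on $\beta$, $\vartheta$ and $(f_i)$, with the following property. Let $\sigma$ be the flux of a stable equilibrium, for instance the long-time limit for almost every $\mu_0$, and let $L=\|\sigma\|_{L^1}$.
\begin{enumerate}
\item[(i)] For every $s>0$,
\[
\sum_{T:\,\theta_T\le s}\int_T|\sigma|\le Cs^\kappa L .
\]
\item[(ii)] There are a forest $\Gamma$ of length at most $CL$, made of edges of active triangles, and a flow $\sigma_\Gamma$ on $\Gamma$ with divergence $f$, such that
\[
\|\rho_{Rh}*(\sigma-\sigma_\Gamma)\|_{L^1(\mathbb R^2)}\le CR^{-\kappa}L\qquad\text{for all }1\le R\le L/h .
\]
\end{enumerate}
\end{Theo}

\begin{Remark}
The triangles with $\theta_T>s$ cover an area at most $ChL/s$. For $\beta<2$ we have $L\le Ch^{1-\beta}\Ly(\mu_0)$, by~\eqref{eq:young} below. If $\mu_0\asymp1$, the discrete Sobolev inequality gives $\Ly(\mu_0)=O(|\log h|)$. So almost every such spread-out initial datum ends with most of its flux on an area $O(h^{2-\beta}|\log h|)$.
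\end{Remark}

\subsection{Second variation and random streamlines}

Fix a stable equilibrium, and let $E_T=\theta_T^2/\mu_T$ be the power dissipated in $T$. Sums over $T$ now run over active triangles.

\begin{Lemma}\label{lem:stab}
For every circulation $b$ on the active triangles and all numbers $\phi_T$, real or complex,
\begin{equation}\label{eq:stab}
\sum_T\frac{|b|_T^2}{\mu_T}\le C\sum_T\frac{|b-\phi_TJ|_T^2}{\mu_T}.
\end{equation}
\end{Lemma}

\begin{proof}
It suffices to treat the real case. Replace $\mu_T$ by $\mu_T(1+\eps\phi_T)$ and use the competitor $J+\eps b=(1+\eps\phi_T)J+\eps w$ in~\eqref{eq:thomson}, where $w=b-\phi_TJ$ on $T$. Since $\sum_eb_ed_eu=0$, its energy is
\[
\sum_T(1-\eps\phi_T)E_T+\eps^2\sum_T|w|_T^2/\mu_T+O(\eps^3).
\]
At equilibrium $|T|\mu_T^r=E_T$, and $(1-r)/2=(\beta-1)/\beta$. Thus $\sum_T|T|\mu_T^r/r$ changes by
\[
\eps\sum_T\phi_TE_T-\eps^2\,\frac{\beta-1}{\beta}\sum_T\phi_T^2E_T+O(\eps^3).
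\]
Stability gives $\frac{\beta-1}{\beta}\sum\phi_T^2E_T\le\sum|w|_T^2/\mu_T$. We conclude with $|b|_T^2\le2|w|_T^2+2\phi_T^2\theta_T^2$.
\end{proof}

We now replace $(\mu,u)$ by $(h^\beta\mu,h^{-\beta}u)$ and dilate the plane so that $h=1$. This preserves $J$ and~\eqref{eq:stab}. The equilibrium equation becomes
\[
\mu_T\asymp\theta_T^\beta,\qquad \osc_Tu\asymp\theta_T^{1-\beta},\qquad E_T\asymp\theta_T^{2-\beta}.
\]
Put $V=\sum_TE_T$. Since $\theta_T\le C$, we have $\mu_T\le C\theta_T\le CE_T$. Hence $\sum\mu_T$, $\|J\|_1$ and $L$ are at most $CV$. Looking at the triangles around a source gives $V\ge c$.

Orient the edges so that $J\ge0$, and call $t=-u$ the \emph{level}. An edge with $J_e>0$ spans a nonempty open interval $I_e$ of levels, and $E_T=\sum_{e\in T}J_e|I_e|$. Within one component of the active network, the flux across an intermediate level is positive and is a partial sum of the $f_i$, so it is at least $m_*$. The range of levels in the component therefore has length at most $V/m_*$. Adding a constant on each component, we may assume that all levels lie in $(0,\ell_*)$, where $\ell_*$ is a power of two and $\max(1,L)\le\ell_*\le CV$.

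Attach an incoming half-edge to each source and an outgoing one to each sink, with $J_e=|f_i|$ and with $I_e$ the corresponding half-line. We use the standard random path of an acyclic flow~\cite[Ch.~3]{LP}. This \emph{streamline} $\gamma$ enters at the source $x_i$ with probability $f_i$, and at each node it chooses an outgoing edge with probability proportional to $J_e$. It is a simple path, it is Markov in both directions, and $\Pb(e\in\gamma)=J_e$. If $t$ is not the level of a node, then $\gamma$ has exactly one edge or half-edge $X_t$ spanning $t$. In particular,
\begin{equation}\label{eq:slice}
\sum_{e:\ t\in I_e}J_e=1 .
\end{equation}
Let $[\gamma]$ be the unit flow along $\gamma$, half-edges excluded. Let $m_{ij}$ be the probability that $\gamma$ goes from $x_i$ to $x_j$, and let $J^{ij}$ be the conditional mean of $[\gamma]$ given this event. Then $0\le J^{ij}\le J/m_{ij}$.

\subsection{Width of the channels}

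\begin{Lemma}\label{lem:width}
For all $s>0$ we have $\sum_{\theta_T\le s}E_T\le Cs^aV$.
\end{Lemma}

\begin{proof}
Join two terminals when $m_{ij}\ge m_*/n^2$. The other pairs have total probability less than $m_*$, so the resulting components are balanced. Given $k\ge1$, round the numbers $kf_i$ to multiples of $2\pi$, with errors at most $2\pi n$, keeping zero sum on each component. The rounding error is the divergence of a combination, with bounded coefficients, of the flows $J^{ij}$ of joined pairs. We obtain a flow $Y$ with
\[
\Div Y\in2\pi\mathbb Z\ \text{ at every node},\qquad |Y_e-kJ_e|\le CJ_e .
\]

The whole network, without half-edges and with parallel edges drawn side by side, is a connected plane multigraph. Hence there is a function $\Psi$ on its faces, with values in $\mathbb R/2\pi\mathbb Z$, such that $Y_e\equiv\Psi(e_{\rm left})-\Psi(e_{\rm right})$. Set
\[
b_e=\exp\big(\mathrm i\Psi(e_{\rm left})\big)-\exp\big(\mathrm i\Psi(e_{\rm right})\big).
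\]
This is a circulation, it vanishes where $J$ does, and $|b_e|\le2$.

The faces adjacent to edges of $T$ can be reached from each other by crossing edges of $T$. On them $\Psi$ therefore differs by at most $Ck\theta_T$ from a single value $\Psi_T$. With $\phi_T=\mathrm ik\exp(\mathrm i\Psi_T)$, Taylor's formula gives
\[
|b-\phi_TJ|_T\le C(\theta_T+k^2\theta_T^2).
\]
Take $s\le\eps^2$ and $k=\eps/s$. If $\theta_T\le s$, the right side is at most $C\eps k\theta_T$, whereas $|\phi_TJ|_T=k\theta_T$. Apply~\eqref{eq:stab} with this $\phi_T$ when $\theta_T\le s$, and with $\phi_T=0$ otherwise. For a small fixed $\eps$ the first group of terms is absorbed on the left. Since $1/\mu_T=E_T/\theta_T^2$, we get
\[
\sum_{\theta_T\le s}E_T\le Cs^2\sum_{\theta_T>s}E_T/\theta_T^2 .
\]
Thus $W(s)=\sum_TE_T\min(1,s^2/\theta_T^2)$ satisfies $sW'(s)\ge aW(s)$ almost everywhere in $(0,\eps^2)$. Integrating, and using $W\le V$, proves the lemma.
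\end{proof}

By the lemma, half of $V$ comes from triangles with $\theta_T\ge c$, on which $E_T\le C\theta_T$. Hence $V\asymp L$, and Theorem~\ref{thm:tree}(i) follows.

\subsection{Absence of loops}

Call a flow \emph{elementary} if it has the form
\[
Y_e=\Pb(\{e\in\gamma\}\cap A),\qquad A=\{X_{t_1}=e_1,\dots,X_{t_p}=e_p\}.
\]
Such a flow is nearly proportional to $J$ in most triangles, so stability forces circulations built from elementary flows to be small.

\begin{Lemma}\label{lem:mix}
Let $b$ be a circulation that is a linear combination of elementary flows, with coefficients of total absolute value at most $n$. Suppose $b$ vanishes outside a set $\mathcal S$ of active triangles. Then, for all $s>0$,
\[
\|b\|_1^2\le C\Big(\sum_{T\in\mathcal S}\mu_T\Big)\Big(s^{1-\beta}+\sum_{T\in\mathcal S,\ \theta_T\le s}E_T\Big).
\]
\end{Lemma}

\begin{proof}
First let $Y$ be elementary. Regard $\gamma$ as a Markov chain $z_0,z_1,\dots$ whose states are alternately edges and nodes. Put $\phi(z)=\Pb(A\mid z\in\gamma)$, so that $Y_e=\phi(e)J_e$. Give an edge the level $\inf I_e$. Let $A_z^+$ be the intersection of those conditions defining $A$ whose $t_k$ is above the level of $z$, and let $A_z^-$ be the intersection of the others. By the Markov property,
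\[
\phi=p^-p^+,\qquad p^\pm(z)=\Pb(A_z^\pm\mid z\in\gamma).
\]
Moving forward can only drop conditions from $A_z^+$, so $p^+(z_k)$ is a submartingale. Likewise $p^-$ is a submartingale along the reversed path. A submartingale with values in $[0,1]$ has expected sum of squared increments at most $1$. Consequently $\sum_TD_T\le4$, where
\[
D_T=\sum_{e\in T,\ J_e>0}J_e\big[(\phi(e)-\phi(e^-))^2+(\phi(e)-\phi(e^+))^2\big].
\]

Let $e_T$ be an edge of $T$ with maximal flux. Every $e\in T$ with $J_e>0$ is joined to $e_T$ by a chain of adjacent edges of $T$, each with flux at least $cJ_e$. For the one-level pair this holds because any two edges meet. For the two-level pair all $c_e$ are comparable. In a subtriangle containing $e$, some other side has at least half the potential drop of $e$, and these two sides cover its three vertices. The same is true for $e_T$, and any two subtriangles of $T$ share a vertex. This gives the chain.

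It follows that $J_e(\phi(e)-\phi(e_T))^2\le CD_T$, and hence
\[
|Y-\phi(e_T)J|_T^2/\mu_T\le C\theta_T^{1-\beta}D_T .
\]
Now apply~\eqref{eq:stab} to $b$. When $\theta_T>s$, take for $\phi_T$ the corresponding combination of the numbers $\phi(e_T)$. When $\theta_T\le s$, take $\phi_T=0$ and use $|b|_T\le n\theta_T$. This bounds $\sum|b|_T^2/\mu_T$ by $C$ times the last factor in the statement. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

The next lemma says that unlikely pieces of the streamline contribute little length. The \emph{windows} of a grid $t_*+\ell\mathbb Z$ are the intervals between its consecutive points.

\begin{Lemma}\label{lem:rare}
Let $\ell\ge1$, and assign a number $\eta_I\ge0$ to each window $I$. For $0<s\le1$,
\[
\sum_I\ \sum_{e:\,I_e\subset I}\min(J_e,\eta_I)\le C\Big(s^aV+s^{-\beta}\ell\sum_I\eta_I\Big).
\]
In particular, if $\ell\sum_I\eta_I\le\eta V$, the left side is at most $C\eta^aV$. The same implication holds for averages over $t_*$.
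\end{Lemma}

\begin{proof}
Triangles with $\theta_T\le s$ contribute $Cs^aV$, by Lemma~\ref{lem:width}. A triangle with $\theta_T>s$ and an edge in $I$ has $E_T\ge cs$, and all its levels are within $Cs^{1-\beta}$ of $I$. By~\eqref{eq:slice}, these triangles together dissipate at most $\ell+Cs^{1-\beta}$. So there are at most $C\ell s^{-\beta}$ of them. The last assertions follow by optimizing $s$.
\end{proof}

Write $\|Y\|_{(R)}=\|\rho_R*Y\|_{L^1}$. This is nonincreasing in $R$ and at most $\|Y\|_1$. A vector measure with zero integral, total variation $M$ and support of diameter $N$ satisfies
\begin{equation}\label{eq:dipole}
\|\cdot\|_{(R)}\le CMN/R .
\end{equation}
We now show that the streamline is essentially determined by its endpoints.

\begin{Prop}\label{prop:stream}
There are flows $v_1,\dots,v_n$ such that the random flow $Z=[\gamma]+v_i-v_j$, where $x_i$ and $x_j$ are the source and the sink of $\gamma$, satisfies
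\[
\Ex\|Z\|_{(R)}\le CR^{-a}V\qquad\text{for }1\le R\le\ell_* .
\]
\end{Prop}

\begin{proof}
Choose $t_*$ uniformly in $(-\ell_*,0)$, independently of $\gamma$. For $\ell=1,2,4,\dots,2\ell_*$ put
\[
\gamma_\ell=\Ex\big[\,[\gamma]\ \big|\ t_*,\ (X_t)_{t\in t_*+\ell\mathbb Z}\big].
\]
The coarsest grid misses $(0,\ell_*)$, so $\gamma_{2\ell_*}=J^{ij}$.

\emph{Step 1: one dyadic scale.} We claim that, for $\ell\le\ell_*$,
\begin{equation}\label{eq:dyadic}
\Ex\|\gamma_\ell-\gamma_{2\ell}\|_1\le C\ell^{-a}V .
\end{equation}
Fix $t_*$, and let $I=(t_-,t_+)$ be a window of length $2\ell$ with midpoint $t_0$. For a triple $\mathbf e=(e_-,e_0,e_+)$ let
\[
B=\{X_{t_-}=e_-,\ X_{t_+}=e_+\},\qquad A=B\cap\{X_{t_0}=e_0\}.
\]
If $\Pb(A)>0$, define
\[
b^{I,\mathbf e}_e=\Pb(\{e\in\gamma\}\cap A)-\Pb(A\mid B)\,\Pb(\{e\in\gamma\}\cap B).
\]
By the Markov property this vanishes unless $I_e\subset I$. In particular it vanishes on half-edges, so it is a circulation. The Markov property also shows that, for fixed $t_*$,
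\[
\Ex\|\gamma_\ell-\gamma_{2\ell}\|_1=\sum_I\sum_{\mathbf e}\|b^{I,\mathbf e}\|_1 .
\]

Let $\delta<m_*$, and call a triple \emph{typical} if its three edges have flux greater than $\delta$. By~\eqref{eq:slice} each window has at most $\delta^{-3}$ typical triples. At most $CV/\ell$ windows contain an edge, and each triangle has edges in at most nine windows. By Lemmas~\ref{lem:mix} and~\ref{lem:width} and the Cauchy--Schwarz inequality over $I$, typical triples contribute at most
\[
C\delta^{-3}V^{1/2}\big(s^{1-\beta}V/\ell+s^aV\big)^{1/2}.
\]
Taking for $s$ a small negative power of $\ell$ gives the bound $C\delta^{-3}\ell^{-a}V$.

Let $\eta_I$ be the probability that the triple of $I$ is not typical. The sum of $|b^{I,\mathbf e}_e|$ over such triples is at most $2\min(J_e,\eta_I)$. The average of $\ell\sum_I\eta_I$ over $t_*$ is at most
\[
2\int\Pb(J_{X_t}\le\delta)\,dt=2\sum_{J_e\le\delta}J_e|I_e|\le2\sum_{\theta_T\le\sqrt\delta}E_T+C\sqrt\delta\,V\le C\delta^aV .
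\]
By Lemma~\ref{lem:rare}, these triples contribute $C\delta^aV$ on average. Taking for $\delta$ a small negative power of $\ell$, multiplied by $m_*/2$, proves~\eqref{eq:dyadic}.

\emph{Step 2: the finest scale.} Let $\ell$ be the largest power of two not exceeding $\sqrt R$. Let $\gamma'$ be a conditionally independent copy of $\gamma$, given the edges that span the grid $t_*+\ell\mathbb Z$. By Jensen's inequality,
\[
\Ex\|[\gamma]-\gamma_\ell\|_{(R)}\le\Ex\|[\gamma]-[\gamma']\|_{(R)} .
\]
Inside each window $I$ the two paths have the same endpoints, so their difference is a closed curve. Let $N_I$ be the total number of their edges in $I$. Then $\Ex\sum_IN_I\le2\|J\|_1\le CV$.

By~\eqref{eq:dipole}, the windows with $N_I\le R^{3/4}$ contribute at most $CR^{-1/4}V$. For the others put $\eta_I=\Pb(N_I>R^{3/4})$. Markov's inequality gives $\ell\sum_I\eta_I\le CR^{-1/4}V$, and
\[
\Ex\big[N_I\mathbf 1_{N_I>R^{3/4}}\big]\le2\sum_{I_e\subset I}\min(J_e,\eta_I).
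\]
Lemma~\ref{lem:rare} now yields $\Ex\|[\gamma]-\gamma_\ell\|_{(R)}\le CR^{-a}V$. Adding~\eqref{eq:dyadic} over the scales from $\ell$ to $\ell_*$, we obtain
\[
\Ex\|[\gamma]-J^{ij}\|_{(R)}\le CR^{-a}V .
\]

\emph{Step 3: cycles among the terminals.} Take a spanning forest of maximal weight in the graph of pairs with weights $m_{ij}>0$. Choose flows $v_i$ with $v_j-v_i=J^{ij}$ on its edges. Any other pair $(i,j)$ with $m_{ij}>0$ closes a cycle of at most $n$ pairs $(k,l)$, all with $m_{kl}\ge m_{ij}$. The flows $m_{kl}J^{kl}$ are elementary, so Lemma~\ref{lem:mix} applies to the circulation $m_{ij}(J^{ij}+v_i-v_j)$. With Lemma~\ref{lem:width} it gives
\[
m_{ij}\|J^{ij}+v_i-v_j\|_1\le CV^{1/2}(s^{1-\beta}+s^aV)^{1/2}.
\]
Optimizing $s$ bounds this by $CV^{1-a}\le CR^{-a}V$. Summing over the pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(ii)]
Let $\|Y\|_*=\sup_{1\le R\le\ell_*}R^\kappa\|Y\|_{(R)}$, with $\kappa<1$ smaller than the exponents in Lemma~\ref{lem:width} and Proposition~\ref{prop:stream}. Summing over dyadic $R$ gives $\Ex\|Z\|_*\le CV$. By~\eqref{eq:same} and~\eqref{eq:dipole}, $\|\sigma-J\|_*\le CV$. Since $V\asymp L$, it remains to find $\Gamma$ with $\|J-\sigma_\Gamma\|_*\le CV$.

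Let $y_0,y_1,\dots$ be the nodes of $\gamma$, and write $\gamma^{<y}$ and $\gamma^{>y}$ for its parts before and after a node $y$. Define the flow
\[
v(y)=\Ex\big[\,v_j-[\gamma^{>y}]\ \big|\ y\in\gamma\big].
\]
Until the path exits, the martingale $M_k=\Ex[Z\mid y_0,\dots,y_k]$ equals $v_i+[\gamma^{<y_k}]-v(y_k)$. So the subpath $\pi$ from $y_k$ to $y_l$ satisfies
\begin{equation}\label{eq:sub}
[\pi]=v(y_l)-v(y_k)+M_l-M_k .
\end{equation}
Apply this to the whole path and take expectations. The last node is reached at the hitting time of one of the sinks, and optional stopping applies to each of these times. We get
\begin{equation}\label{eq:mean}
\Big\|J+\sum_if_iv(x_i)\Big\|_*\le n\,\Ex\|Z\|_*\le CV .
\end{equation}

Call a path \emph{good} if it has at most $KV$ edges and $\max_k\|M_k\|_*\le KV$. By the inequalities of Markov and Doob, for a large constant $K$ the other paths have probability less than $m_*$. Hence the classes of terminals connected by good paths are balanced. Choose fewer than $n$ good paths that connect each class.

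We build $\Gamma$ starting from the $n$ isolated terminals. Treat the chosen paths in turn. Cut each at the nodes already in $\Gamma$, and add its pieces one at a time, skipping a piece whenever its endpoints are already connected. The result is a forest with balanced components and length at most $CV$. Each added piece lowers the number of components, so fewer than $n$ pieces are added.

The forest carries a unique flow $\sigma_\Gamma$ with divergence $f$. Cutting the pieces at the attachment points, we can write $\sigma_\Gamma=\sum_\pi m_\pi[\pi]$, with at most $3n$ subpaths $\pi$ of good paths and with $|m_\pi|\le1$. The divergence condition gives
\[
\sum_\pi m_\pi\big(v(\pi^+)-v(\pi^-)\big)=-\sum_if_iv(x_i),
\]
where $\pi$ runs from $\pi^-$ to $\pi^+$. By~\eqref{eq:sub} and~\eqref{eq:mean}, $\|J-\sigma_\Gamma\|_*\le CV$.
\end{proof}

\section{Minimization of the Lyapunov functional}

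We return to the original units, allow right angles for both pairs, and assume $1<\beta<2$. Put $q=2-\beta$. For $\theta\ge0$,
\[
\min_{\mu_T\ge0}\Big(\frac{\theta^2}{2\mu_T}+\frac{|T|\mu_T^r}{2r}\Big)=\frac1q|T|^{\beta/2}\theta^q,
\]
with the minimum attained at $\mu_T=|T|^{-\beta/2}\theta^\beta$. Accordingly, define
\[
\Co(Y)=h^{1-\beta}\sum_T|T|^{\beta/2}|Y|_T^q\asymp h\sum_e|Y_e|^q,\qquad \Be(g)=\min_{\Div Y=g}\Co(Y).
\]
By~\eqref{eq:thomson} and $|J_e|\le1$,
\begin{equation}\label{eq:young}
c\|\sigma\|_{L^1}\le\Co(J)\le qh^{1-\beta}\Ly(\mu),\qquad qh^{1-\beta}\min_{\mu\ge0}\Ly=\Be(f_h),
\end{equation}
and the optimal flows are exactly the flows $J$ of the minimizers of $\Ly$.

Both $\Co$ and $\Be$ are subadditive and $q$-homogeneous. Moving a mass $m$ between two nodes at distance $\ell$ costs at most $Cm^q\ell$. If $q>1/2$, any load $g$ of zero sum whose support has diameter $\ell$ satisfies
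\begin{equation}\label{eq:irrig}
\Be(g)\le C\ell\|g\|_1^q .
\end{equation}
This is the dyadic construction of~\cite{Xia}, in which generation $k$ costs $C2^{-k}\ell\,4^{k(1-q)}\|g\|_1^q$.

For $x\in\overline\Omega$ let $x_h$ be a nearest node, and define the \emph{mesh metric}
\[
d_h(x,y)=\Be(\delta_{x_h}-\delta_{y_h}).
\]
It satisfies the triangle inequality, and $d_h(x,y)\asymp|x_h-y_h|$ by~\eqref{eq:young}. By the Arzel\`a--Ascoli argument, every sequence of meshes with $h\to0$ has a subsequence along which $d_h$ converges uniformly to a metric $d$, bi-Lipschitz equivalent to the Euclidean one. Let $\Ha_d$ be its length measure. For $\sigma=m\tau\Ha|_S$ put
\[
M_{q,d}(\sigma)=\int_Sm^q\,d\Ha_d .
\]

\begin{Theo}\label{thm:btp}
Suppose $d_h\to d$ uniformly. Assume either that $f$ is a finite sum of Dirac masses and $1<\beta<2$, or that $f^\pm$ are arbitrary probability measures and $1<\beta<3/2$. Then
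\[
\lim_{h\to0}\ qh^{1-\beta}\min_{\mu\ge0}\Ly=\min\{M_{q,d}(\sigma):\ \nabla\cdot\sigma=f\},\qquad q=2-\beta .
\]
The fluxes of the minimizers are bounded in $L^1$, and each of their weak-$*$ limit points solves the problem on the right.
\end{Theo}

\begin{proof}
\emph{Compactness.} Let $J_h$ be optimal flows. Their costs are bounded, using~\eqref{eq:irrig} in the second case. Let $\lambda_h$ be the measure that spreads over each triangle its share of $\Co(J_h)$. Along a subsequence, $\lambda_h\rightharpoonup\lambda$ and $J_h\rightharpoonup\sigma$, with $\nabla\cdot\sigma=f$. By~\eqref{eq:same} the fluxes have the same limit. A limit of polyhedral flows with bounded mass, bounded divergence and bounded $\int m^q\,d\Ha$ is rectifiable when $q<1$~\cite{White,CDMS}. Hence $\sigma=m\tau\Ha|_S$.

\emph{Lower bound.} We use the blow-up method of~\cite{FM}. By the metric area formula~\cite{Kirchheim}, $\Ha_d|_S=\varphi\,\Ha|_S$, where
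\[
\varphi(x)=\lim_{\ell\to0}\frac{d(x-\ell\tau,x+\ell\tau)}{2\ell}\qquad\text{for $\Ha$-a.e. }x\in S .
\]
Let $\Lambda$ be the density of $\lambda$ with respect to $\Ha|_S$. It suffices to prove that $\Lambda\ge m^q\varphi$ almost everywhere.

Almost every $x\in S$ is not an atom of $f$, and the blow-ups of $\sigma$ and $\lambda$ at $x$ are $m\tau\Ha$ and $\Lambda\Ha$ on the tangent line. Fix such an $x$ and take that line as the horizontal axis. Magnify around $x$ by factors that tend to infinity slowly as $h\to0$. We can arrange that in the magnified picture $h\to0$, $d_h-d\to0$, and $J_h$ and $\lambda_h$ converge to these blow-ups.

Fix $\eps\in(0,1/2)$. Since $\lambda_h\to0$ away from the axis, averaging provides rectangles $Q=[-s,s]\times[-t,t]$, with $s\in[1/2,1]$ and $t\in[\eps,2\eps]$ depending on $h$, with two properties. The sum of $|J_h|_T^q$ over triangles meeting the horizontal sides tends to zero. The same sum for the vertical sides is bounded independently of $\eps$.

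Restrict $J_h$ to the triangles that meet $Q$. This creates divergence at nodes of triangles meeting $\partial Q$. Move each of these loads to the nearer of the two nodes $(\pm s,0)_h$. The cost and the total variation of the added flows are $O(\eps)$ for the vertical sides and $o(1)$ for the horizontal ones. The load $f_h$ in $Q$ is zero in the atomic case. Otherwise its mass tends to zero, and by~\eqref{eq:irrig} it can be moved to $(s,0)_h$ with cost and total variation $o(1)$.

We obtain a flow $Y$ that carries some mass $m_h$ from $(-s,0)_h$ to $(s,0)_h$, with
\[
\Co(Y)\le2s\Lambda+O(\eps)+o(1),\qquad \int Y=2sm\tau+O(\eps)+o(1).
\]
The second relation gives $m_h=m+O(\eps)+o(1)$. By the definition of $d_h$, we have $\Co(Y)\ge|m_h|^q(2s\varphi+o(1))$. Letting $h\to0$ and then $\eps\to0$ gives $\Lambda\ge m^q\varphi$. Therefore $\lim\Be(f_h)\ge M_{q,d}(\sigma)$ along the subsequence.

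\emph{Upper bound.} First let $\zeta=m\tau\Ha|_S$ be rectifiable, with $g=\nabla\cdot\zeta$ a finite measure that is finitely supported if $q\le1/2$. We claim that
\begin{equation}\label{eq:rough}
\limsup_{h\to0}\Be(g_h)\le C\int_Sm^q\,d\Ha .
\end{equation}
Take a randomly translated grid of squares of side $\eps$. Join the centers of adjacent squares by a segment carrying the net flux of $\zeta$ through their common side. The divergence of this flow is $g$ lumped at the centers. Its Euclidean cost is at most $\eps\sum m^q$, summed over the intersections of $S$ with the grid lines. By the coarea formula, the mean of this quantity is at most $2\int_Sm^q\,d\Ha$. Choose a good translation, project the centers onto $\overline\Omega$, and route the segments along the mesh. The lumping costs $O(\eps)$ in the atomic case, and $O(\eps^{2q-1})$ by~\eqref{eq:irrig} otherwise. Letting $\eps\to0$ proves~\eqref{eq:rough}.

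Now let $\sigma'$ be any competitor of finite cost. By rectifiability and Vitali's covering theorem, we can write
\[
\sigma'=\sum_km_k[\pi_k]+\zeta,\qquad M_{q,d}(\zeta)<\eps,
\]
where the $\pi_k$ are finitely many disjoint $C^1$ arcs in $\overline\Omega$ and the $m_k>0$ are constants. Subadditivity and~\eqref{eq:rough} give
\[
\limsup_{h\to0}\Be(f_h)\le\sum_km_k^q\,d(\pi_k^-,\pi_k^+)+C\eps\le M_{q,d}(\sigma'-\zeta)+C\eps .
\]
The right side is at most $M_{q,d}(\sigma')+C\eps$. Together with the lower bound, this proves the theorem.
\end{proof}

\subsection{Case of pinwheel meshes}

Let $\Delta$ be a right triangle with legs $1$ and $2$. The pinwheel rule of Conway and Radin~\cite{Radin} cuts the similar triangle $(0,0),(5,0),(1,2)$ into five copies of $\Delta$. The cuts are its altitude, the sides of the rectangle $[1,3]\times[0,1]$, and the diagonal from $(1,0)$ to $(3,1)$. Iterating the rule divides $\Delta_k=5^{k/2}\Delta$ into $5^k$ tiles congruent to $\Delta$. In each tile, join the midpoint of the hypotenuse to the right-angle vertex and to the midpoint of the long leg. This produces two right triangles and an acute one.

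The resulting triangulation is conforming. To see this, regard a tile as having four sides: the hypotenuse and three unit segments. One subdivision matches tiles side to side. It turns each unit side into a hypotenuse, and each hypotenuse into five unit sides. So matching persists by induction. Scaling back gives the \emph{pinwheel meshes} of $\Delta$, with $h$ proportional to $5^{-k/2}$.

\begin{Prop}\label{prop:pin}
For either finite element pair there is $c_\beta>0$ such that, on the pinwheel meshes, $d_h(x,y)\to c_\beta|x-y|$ uniformly. The limit problem in Theorem~\ref{thm:btp} is then the Euclidean BTP~\eqref{eq:btp} with $q=2-\beta$, multiplied by $c_\beta$.
\end{Prop}

\begin{proof}
Let $D_k$ be the mesh metric of $\Delta_k$, and put
\[
F(\ell)=\sup\{D_k(x,y):\ k\ge0,\ x,y\in\Delta_k,\ |x-y|\le\ell\}.
\]
This function is monotone and subadditive, so $F(\ell)/\ell$ tends to $c_\beta:=\inf_\ell F(\ell)/\ell>0$ as $\ell\to\infty$. Hence $\limsup d_h(x,y)\le c_\beta|x-y|$.

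Suppose that $x\neq y$ and $\eta>0$ satisfy $d_h(x,y)\le(c_\beta-2\eta)|x-y|$ for infinitely many $k$. For such a $k$ put $N=5^{k/2}$. Fix $\eps$ with $c_\beta(1-\cos\eps)<\eta$. The orientations of the tiles of $\Delta_j$ become dense as $j\to\infty$~\cite{Radin}. So we can fix $j$ such that, for every direction, some copy of $\Delta_k$ in $\Delta_{k+j}$ contains a copy $[x',y']$ of $[Nx,Ny]$ within angle $\eps$ of that direction.

Let $K$ be large. Consider any segment $[p,p']$ of length $\ell\in[KN/2,KN]$ in any $\Delta_l$. Its midpoint lies in a copy of $\Delta_{k+j}$, where we choose $[x',y']$ for the direction $p'-p$. Then
\[
|p-x'|+|y'-p'|\le\ell-N|x-y|\cos\eps+C_jN/K .
\]
A flow on a copy of $\Delta_k$ is a flow on $\Delta_l$ with the same cost. Passing through $x'$ and $y'$ therefore gives, as $k\to\infty$,
\[
D_l(p,p')\le c_\beta KN-\eta N|x-y|+c_\beta C_jN/K+o(N),
\]
uniformly in $p$, $p'$ and $l$. Shorter segments cost at most $c_\beta KN/2+o(N)$. Taking first $K$ and then $k$ large gives $F(KN)<c_\beta KN$, which contradicts the definition of $c_\beta$. Thus $d_h$ converges pointwise, and by compactness uniformly.
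\end{proof}

\subsection{Case of structured meshes}

Divide a square into squares of side $\ell$, all cut by parallel diagonals. Then $\Co(Y)=c_0\ell\sum_T|Y|_T^q$ for a constant $c_0$. The Cauchy--Schwarz inequality gives
\[
|Y|_T\ge|T|^{-1/2}\Big|\sum_{e\in T}Y_e(e^+-e^-)\Big| .
\]
So a unit flow pays at least $c_0\ell\,2^{q/2}$ for each column it crosses. Along the diagonals it pays at most $c_0\ell\,\omega^{q/2}$ per square, where $\omega$ is the resistance of one triangle between the ends of its hypotenuse. Series and parallel reduction gives $\omega=4$ for the one-level pair and $\omega=16/3$ for the two-level pair.

Per unit length, the ratio of diagonal to horizontal cost is thus at most $(\omega/2)^{q/2}/\sqrt2$. This is less than $1$ for all $\beta\in(1,2)$ with the one-level pair, and for $1.3\le\beta<2$ with the two-level pair. In these cases no limit metric is a multiple of the Euclidean one, and the mesh bias survives uniform refinement.

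\subsection{Sensitivity to initial conditions}

The dynamics need not find a minimizer. Its limits can have bent branches and arbitrary branching angles.

\begin{Prop}\label{prop:any}
Let $\Gamma_0\subset\overline\Omega$ be an embedded polygonal forest carrying a flow $\sigma_0$ whose divergence $f$ is a finite sum of Dirac masses. There are nonempty open sets $U_h$ of initial data such that, for any choice of $\mu_0\in U_h$, the equilibrium fluxes converge weakly-$*$ to $\sigma_0$ as $h\to0$.
\end{Prop}

\begin{proof}
The triangles meeting $\Gamma_0$ carry a flow $Y$ with $\Div Y=f_h$ and $\Co(Y)\le C$. Put $\bar\mu_T=|T|^{-\beta/2}|Y|_T^\beta$ and $U_h=\{\bar\mu<\mu_0<\bar\mu+\eps_h\}$. For $t\le1$ we have $\mu(t)\ge e^{-1}\bar\mu$. By~\eqref{eq:transfer}, the bound~\eqref{eq:G} then holds for all $t\ge0$, with $G$ independent of $\eps_h$.

For small $\eps_h$, all conductivities outside the support of $\bar\mu$ therefore decay to zero, and $\Ly(\mu_0)\le Ch^{\beta-1}$. By~\eqref{eq:grad} and~\eqref{eq:young}, the equilibrium fluxes are bounded in $L^1$. Any limit point is supported on $\Gamma_0$ and has divergence $f$. A polygonal forest supports only one such measure, namely $\sigma_0$.
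\end{proof}

\section{Conclusions and discussion}

For the planar finite element DMK model, the formation of trees follows from stability alone and holds for every $\beta>1$. Optimality is a separate matter. For $1<\beta<2$ the minimizers of $\Ly$ solve, in the limit, a BTP with exponent $2-\beta$, and a suitable refinement rule makes this problem Euclidean. Trajectories, however, can stop near any forest. This explains why the relation between $\beta$ and $q$ is hard to read from computed equilibria, as was found in~\cite{FCP}.

The results concern the model that is discrete in space and continuous in time. They say nothing about the long-time behavior of the PDE~\eqref{eq:pde} itself. Theorem~\ref{thm:tree} requires finitely many terminals and, for the two-level pair, an acute mesh. Obtuse meshes are excluded throughout, because the proofs use the discrete maximum principle. Lemma~\ref{lem:width} relies on the stream function, and a substitute for it is the main ingredient missing in three dimensions.

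\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.

\bibitem{Banavar} J. R. Banavar, F. Colaiori, A. Flammini, A. Maritan, and A. Rinaldo. Topology of the fittest transportation network. \emph{Phys. Rev. Lett.}, 84, 2000.

\bibitem{BM} M. Bellettini and A. Marchese. A model of anisotropic branched optimal transport. arXiv:2604.17123.

\bibitem{Burger} M. Burger, J. Haskovec, P. Markowich, and H. Ranetbauer. A mesoscopic model of biological transportation networks. arXiv:1806.00120.

\bibitem{CDMS} M. Colombo, A. De Rosa, A. Marchese, and S. Stuvard. On the lower semicontinuous envelope of functionals defined on polyhedral chains. \emph{Nonlinear Anal.}, 163, 2017.

\bibitem{FCP} E. Facca, F. Cardin, and M. Putti. Branching structures emerging from a continuous optimal transport model. arXiv:1811.12691.

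\bibitem{FNH} E. Facca, J. M. Nordbotten, and E. A. Hanson. Network inpainting via optimal transport. arXiv:2405.13520.

\bibitem{FM} I. Fonseca and S. M\"uller. Quasi-convex integrands and lower semicontinuity in $L^1$. \emph{SIAM J. Math. Anal.}, 23, 1992.

\bibitem{Gilbert} E. N. Gilbert. Minimum cost communication networks. \emph{Bell System Tech. J.}, 46, 1967.

\bibitem{HKM} J. Haskovec, L. M. Kreusser, and P. Markowich. Rigorous continuum limit for the discrete network formation problem. arXiv:1808.01526.

\bibitem{Kirchheim} B. Kirchheim. Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proc. Amer. Math. Soc.}, 121, 1994.

\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{OS} E. Oudet and F. Santambrogio. A Modica--Mortola approximation for branched transport and applications. \emph{Arch. Ration. Mech. Anal.}, 201, 2011.

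\bibitem{PVG} K. D. Papoulia, S. A. Vavasis, and P. Ganguly. Spatial convergence of crack nucleation using a cohesive finite-element model on a pinwheel-based mesh. \emph{Internat. J. Numer. Methods Engrg.}, 67, 2006.

\bibitem{PFP} F. Piazzon, E. Facca, and M. Putti. Computing the $L^1$ optimal transport density: a FEM approach. arXiv:2304.14047.

\bibitem{Radin} C. Radin. The pinwheel tilings of the plane. \emph{Ann. of Math.}, 139, 1994.

\bibitem{RS} C. Radin and L. Sadun. The isoperimetric problem for pinwheel tilings. \emph{Comm. Math. Phys.}, 177, 1996.

\bibitem{White} B. White. Rectifiability of flat chains. \emph{Ann. of Math.}, 150, 1999.

\bibitem{Xia} Q. Xia. Optimal paths related to transport problems. \emph{Commun. Contemp. Math.}, 5, 2003.

\end{thebibliography}

\end{document}
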